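# On the optimal rate of generalized Newton methods that evaluate the smooth and Lipschitz terms separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $Fx+Gx+Tx\ni0$ in a Hilbert space, with $F$ smooth, $G$ maximal monotone and $T$ Lipschitzian, under the Kantorovich-type hypotheses of Sahu and Singh. The generalized Newton method with frozen derivative has convergence factor $a+b<1$, the two summands coming from $F$ and $T$. We show that evaluating $F$ and $T$ at different points, still once each per step, lowers the factor to $\max\{a/(1-b),\,b/(1-a)\}$. More generally, for every integer $k\ge1$ we find in closed form the best worst-case factor attainable with $k$ values of one operator per value of the other. Optimality holds in infinite dimension, among deterministic methods that know $G$ and the derivative at the starting point. Only operator values are counted; the optimal method solves one linearized inclusion per value. From an explicit finite $k$ on, the best factor equals that of methods which know the more frequently evaluated operator completely.

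*2020 Mathematics Subject Classification.* 49M15, 47J25, 65Y20

*Keywords.* Generalized Newton method, maximal monotone operators, Lipschitzian mappings, inner iterations, optimal convergence factor

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $B_r[x]$ is the closed ball with centre $x$ and radius $r$. The Fréchet derivative of $F$ at $x$ is written $F'_x$. We study the problem
$$\text{find } x\in H \text{ such that } Fx+Gx+Tx\ni0. \tag{1}$$
When $G$ is the normal cone of a closed convex set, (1) is a variational inequality for $F+T$. When $G=0$, it is an equation with a nondifferentiable term, as in [14].

Fix $x_0\in H$ and constants $K,L,\beta>0$, $K_0\ge0$ and $\eta\in\mathbb R$ with $\mu=\eta+K_0>0$. Put $c=L/\mu$, $d=\beta/\mu$ and $h=Kd/\mu$. We assume throughout that $c<1$ and $h<(1-c)^2/2$, and we set
$$r=\frac{2d}{1-c+\sqrt{(1-c)^2-2h}},\qquad \ell=\frac{Kr}{\mu},\qquad \gamma=\ell+c=1-\sqrt{(1-c)^2-2h}.$$
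Thus $r$ is the smaller root of $t=d+ct+Kt^2/(2\mu)$.

**Definition 1.1.** A triple $(F,T,G)$ is *admissible* if

(i) $\|Fx_0+Tx_0+y_0\|\le\beta$ for some $y_0\in Gx_0$;

(ii) $F$ is Fréchet differentiable near $B_r[x_0]$, and $\|F'_x-F'_y\|\le K\|x-y\|$ on $B_r[x_0]$;

(iii) $\langle F'_{x_0}x,x\rangle\ge\eta\|x\|^2$ for all $x\in H$;

(iv) $G$ is maximal monotone, and $G-K_0I$ is monotone;

(v) $T$ is $L$-Lipschitz on $B_r[x_0]$.

The generalized Newton method with frozen derivative iterates the operator
$$Ax=(F'_{x_0}+G)^{-1}(F'_{x_0}x-Fx-Tx).$$
Uko [13] analysed it for $T=0$, and Sahu and Singh proved the following.

**Theorem 1.2** ([12, Theorem 2.4])**.** *For an admissible triple, $A$ is a contraction of $B_r[x_0]$ with constant $\gamma$, and (1) has exactly one solution $x^*$ in this ball. For $\alpha\in(0,1)$, the S-operator $A[(1-\alpha)I+\alpha A]$ is a contraction of the ball with constant $\gamma(1-\alpha+\alpha\gamma)$.*

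Each step of the S-iteration applies $A$ twice, and its factor exceeds $\gamma^2$. This limitation is to be expected, because Picard iteration is worst-case optimal for a contraction given as a black box (see [4, 9], and [11] for residuals). The operator $A$, however, has two separate ingredients, and $\gamma$ is the sum of their contributions. This suggests a question: *what is the best convergence factor if $F$ and $T$ may be evaluated at different points and different numbers of times, and how many values of one of them are worth as much as knowing it completely?*

Several lines of work bear on this question. Two-stage iterations [7, 10] freeze one term and take $k$ inner steps with the other. Their usual estimate reaches that of an exact inner solve only as $k\to\infty$. Sliding methods [5, 6] bound the numbers of calls to two terms separately, up to constant factors. A constant factor in the number of calls is a power of the convergence factor, so such bounds do not determine the latter. For finite sums of convex functions, cyclic evaluation is known to improve on simultaneous evaluation [8]. We know of no earlier determination of the optimal factor for (1), or for a sum of two Lipschitzian mappings with separate budgets.

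To make the question precise, put
$$\widehat F=(F'_{x_0}-F)/\mu,\qquad \widehat T=-T/\mu,\qquad Jw=\Pi\,(F'_{x_0}+G)^{-1}(\mu w), \tag{2}$$
where $\Pi$ is the metric projection onto $B_r[x_0]$. On this ball, $\widehat F$ and $\widehat T$ have Lipschitz constants $\ell$ and $c$. We treat both choices at once by letting
$$(P,a;\,Q,b)\quad\text{be either}\quad(\widehat F,\ell;\,\widehat T,c)\quad\text{or}\quad(\widehat T,c;\,\widehat F,\ell). \tag{3}$$

**Definition 1.3.** An *$(N,M)$-method* is a deterministic procedure that knows $x_0$, $F'_{x_0}$, $G$ and the constants above. It asks for at most $N$ values of $P$ and at most $M$ values of $Q$ at points of $B_r[x_0]$, and returns $\hat x\in H$. Which operator is called, and where, may depend in any way on earlier answers. We write
$$E(N,M)=\inf_{\text{methods}}\ \sup_{\text{admissible triples}}\|\hat x-x^*\|.$$
The value $N=\infty$ means that $P$ is given completely.

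For $a,b>0$ with $a+b<1$, define $\sigma,\tau,\omega>0$ and a function $\psi$ by
$$\cosh\sigma=\frac{1+a^2-b^2}{2a},\quad \cosh\tau=\frac{1+b^2-a^2}{2b},\quad \omega=\frac{\sigma+\tau}2,\quad \psi(s)=\log\frac{\cosh(\omega+s/2)}{\cosh(\omega-s/2)}.$$
For an integer $k\ge0$, put
$$s_k=\min\{k\sigma,\tau\},\qquad \rho_k=e^{-\psi(s_k)}=\frac{\cosh(\omega-s_k/2)}{\cosh(\omega+s_k/2)}. \tag{4}$$

Our main result, Theorem 2.6, states that $E(kn,n)^{1/n}\to\rho_k$ for every $k\ge1$ when $\dim H=\infty$. The factor $\rho_k$ is attained by the following method, which stores one vector besides the iterate.

**Algorithm 1.4.** Fix $k\ge1$ and write $\rho=\rho_k$. Let
$$\kappa(X,Y)=\frac{XY}{X+Y}-a^2X-b^2Y,\qquad Y=\frac1b,\qquad X_j=\frac1a\,e^{\psi((2j/k-1)s_k)}\quad(0\le j\le k).$$
Define the increments and relaxation parameters
$$\lambda_j=X_{j+1}-X_j,\qquad \alpha_j=1-\frac{\kappa(X_j,Y)-a^2\lambda_j}{\kappa(X_{j+1},Y)}\qquad(0\le j<k),$$
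$$\lambda_k=(\rho^{-2}-1)Y,\qquad \alpha_k=1-\frac{\kappa(X_k,Y)-b^2\lambda_k}{\kappa(X_k,Y+\lambda_k)}.$$
Start from $x_0$ and $v_0=X_0Px_0-YQx_0$. Given $(x_n,v_n)$, put $z_0=x_n$ and $u_0=v_n$, and compute
$$z_{j+1}=(1-\alpha_j)z_j+\alpha_jJ\Big(\frac{(X_j+Y)Pz_j-u_j}{Y}\Big),\qquad u_{j+1}=u_j+\lambda_jPz_j\qquad(0\le j<k),$$
$$x_{n+1}=(1-\alpha_k)z_k+\alpha_kJ\Big(\frac{(X_k+Y)Qz_k+u_k}{X_k}\Big),\qquad v_{n+1}=\rho^2(u_k-\lambda_kQz_k).$$

One cycle uses $k$ values of $P$, one value of $Q$ and $k+1$ values of $J$.

The convergence proof accumulates quadratic inequalities satisfied by the solution, in the spirit of geometric descent and quadratic averaging [2, 3]. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [9]. Its new ingredient is a reversal of coordinates that adapts to the order of the calls.

## 2. Convergence analysis

We begin with four lemmas. The first is essentially contained in [12].

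**Lemma 2.1.** *For an admissible triple, $J:H\to B_r[x_0]$ is well defined and nonexpansive. The operators $\widehat F$ and $\widehat T$ are Lipschitzian on $B_r[x_0]$ with constants $\ell$ and $c$. Problem (1) has exactly one solution $x^*$ in this ball, and $x^*=J(\widehat Fx^*+\widehat Tx^*)$.*

**Proof.** By Minty's theorem, $G-K_0I$ is maximal monotone. It remains so after adding the bounded monotone linear operator $F'_{x_0}-\eta I$ (see [1]). Hence $J_0w=(F'_{x_0}+G)^{-1}(\mu w)$ is defined on all of $H$ and is nonexpansive, and so is $J=\Pi J_0$.

The Lipschitz bounds follow from (v) and from $\|\widehat F'_x\|\le K\|x-x_0\|/\mu$. Since $x_0=J_0((F'_{x_0}x_0+y_0)/\mu)$, we have for $x\in B_r[x_0]$
$$\|Ax-x_0\|\le\frac1\mu\|F'_{x_0}(x-x_0)-Fx-Tx-y_0\|\le d+cr+\frac{Kr^2}{2\mu}=r.$$
Thus $A=J_0(\widehat F+\widehat T)$ is a $\gamma$-contraction of the ball, and its fixed points are the solutions of (1) there. □

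**Lemma 2.2.** *Let $a,b>0$ and $a+b<1$. Then:*

*(a) $a\sinh\sigma=b\sinh\tau$, and for every real $t$,*
$$a\cosh(t-\sigma)+b\cosh(t+\tau)=\cosh t. \tag{5}$$

*(b) The function $\psi$ is odd and strictly increasing, and it is concave on $[0,\infty)$. Moreover,*
$$e^{-\psi(\sigma)}=\frac a{1-b},\qquad e^{-\psi(\tau)}=\frac b{1-a}.$$

*(c) The function $X(t)=a^{-1}e^{\psi(2t)}$ satisfies $\kappa(X(t),1/b)=a^2\big(X(t+\sigma)-X(t)\big)$.*

**Proof.** (a) By definition, $a\cosh\sigma+b\cosh\tau=1$ and $a\cosh\sigma-b\cosh\tau=a^2-b^2$. Multiplying these gives $a^2\sinh^2\sigma=b^2\sinh^2\tau$. The addition formula for $\cosh$ now gives (5).

(b) We have $\psi'(s)=\sinh2\omega/(\cosh2\omega+\cosh s)$, which is positive and decreases on $[0,\infty)$. The two values follow from (5) with $t=-\tau/2$ and $t=\sigma/2$.

(c) Apply (5) at $t+\sigma-\omega$ and at $-\omega-t$. Since $\sigma+\tau=2\omega$, this gives
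$$a\cosh(\omega-t)+b\cosh(\omega+t)=\cosh(\omega-t-\sigma),$$
$$a\cosh(\omega+t+\sigma)+b\cosh(\omega-t-\sigma)=\cosh(\omega+t).$$
Therefore
$$\frac1{1/X(t)+b}=\frac{\cosh(\omega+t)}{\cosh(\omega-t-\sigma)}=a^2X(t+\sigma)+b.$$
Subtracting $a^2X(t)+b$ proves (c). □

For the next lemma and for Theorem 2.5, we work in the following setting.

**(S)** $C\subseteq H$ is nonempty, closed and convex, and $J:H\to C$ is nonexpansive. The operators $P,Q:C\to H$ have Lipschitz constants $a,b>0$ with $a+b<1$.

Let $x^*$ be the fixed point of $J(P+Q)$, and put $p=Px^*$ and $q=Qx^*$. For $x\in C$, $u\in H$ and $X,Y>0$, define
$$\Phi(x,u;X,Y)=\kappa(X,Y)\|x-x^*\|^2+\frac{\|u-Xp+Yq\|^2}{X+Y}.$$

**Lemma 2.3.** *Assume (S). Let $\lambda>0$ satisfy $a^2\lambda\le\kappa(X,Y)$, and put*
$$\alpha=1-\frac{\kappa(X,Y)-a^2\lambda}{\kappa(X+\lambda,Y)},\qquad w=\frac{(X+Y)Px-u}{Y},\qquad x^+=(1-\alpha)x+\alpha Jw.$$
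*Then $\kappa(X+\lambda,Y)>0$, $\alpha\in(0,1]$, and*
$$\Phi(x^+,u+\lambda Px;X+\lambda,Y)\le\Phi(x,u;X,Y).$$
*The same holds after interchanging $(P,a,X,u)$ with $(Q,b,Y,-u)$.*

**Proof.** Write $Z=X+Y$, $\kappa=\kappa(X,Y)$, $\kappa^+=\kappa(X+\lambda,Y)$ and
$$\delta=\frac{\lambda Y^2}{Z(Z+\lambda)}.$$
Direct calculation gives $\kappa^+=(\kappa-a^2\lambda)+\delta$. Hence $\kappa^+>0$ and $\alpha=\delta/\kappa^+\in(0,1]$.

Let $e=Px-p$ and $g=u-Xp+Yq$. Then
$$Ze-g=Y(w-p-q),\qquad g+\lambda e=(u+\lambda Px)-(X+\lambda)p+Yq.$$
Expanding the squares shows that
$$\lambda\|e\|^2+\frac{\|g\|^2}{Z}=\frac{\lambda\|Ze-g\|^2}{Z(Z+\lambda)}+\frac{\|g+\lambda e\|^2}{Z+\lambda}.$$
The first term on the right equals $\delta\|w-p-q\|^2$, which is at least $\delta\|Jw-x^*\|^2$. Since $\|e\|\le a\|x-x^*\|$, we obtain
$$\begin{aligned}\Phi(x,u;X,Y)&\ge(\kappa-a^2\lambda)\|x-x^*\|^2+\delta\|Jw-x^*\|^2+\frac{\|g+\lambda e\|^2}{Z+\lambda}\\&\ge\kappa^+\|x^+-x^*\|^2+\frac{\|g+\lambda e\|^2}{Z+\lambda},\end{aligned}$$
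where the last step uses the convexity of the squared norm. This is the required inequality. The final assertion holds because the interchange leaves $\Phi$ unchanged. □

Let $\Psi:[0,\infty)\to[0,\infty)$ be the piecewise linear function with nodes $\Psi(k)=\psi(k\sigma)$, $k=0,1,2,\dots$. It is increasing and concave by Lemma 2.2(b).

**Lemma 2.4.** *Let $H_1$ be an infinite-dimensional Hilbert space, $f\in H_1$ a unit vector, and $a,b>0$ with $a+b<1$. Consider the equation*
$$y=f+aUy+bVy, \tag{6}$$
*where $U,V$ are unknown linear operators of norm at most $1$. Suppose that a deterministic procedure asks for at most $N$ products $Uz$ and at most $M$ products $Vz$, in any adaptive order, and returns $\hat y$. Then:*

*(a) For some $U,V$, the solution of (6) satisfies*
$$\|\hat y-y\|\ge\exp\Big(-(M+1)\,\Psi\Big(\frac{N+1}{M+1}\Big)\Big).$$

*(b) For $U=I$ and some $V$, it satisfies $\|\hat y-y\|\ge(b/(1-a))^{M+1}$, even if the procedure knows that $U=I$.*

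**Proof.** (a) We construct orthonormal vectors $e_0=f,e_1,\dots$ while answering the calls. Their indices are grouped into consecutive blocks, of which the last is *open* and may be empty. Initially the open block is $\{0\}$. Let $\pi$ be the permutation that reverses each closed block. Suppose that $e_0,\dots,e_j$ have been chosen.

- If $Uz$ is requested, choose a unit vector $e_{j+1}$ orthogonal to $e_0,\dots,e_j$ and to all points queried so far, including $z$. Answer $\sum_{i\le j}\langle z,e_i\rangle e_{i+1}$, and add $j+1$ to the open block.
- If $Vz$ is requested, close the open block and start a new, empty one. Answer $\sum_{i\le j}\langle z,e_i\rangle e_{\pi(i)}$.

Suppose the procedure stops after $m\le N$ calls to $U$. Close the last block, and choose a unit vector $e_{m+1}$ orthogonal to $e_0,\dots,e_m$, to all queried points and to $\hat y$. Define
$$U=\sum_{i=0}^m\langle\,\cdot\,,e_i\rangle e_{i+1},\qquad V=\sum_{i=0}^m\langle\,\cdot\,,e_i\rangle e_{\pi(i)}.$$
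Both operators have norm $1$. Each queried point is orthogonal to all vectors chosen after it was submitted, and closed blocks never change. Hence $U$ and $V$ reproduce every answer.

With the convention $y_{-1}=1/a$, the vector $y=\sum_{i=0}^{m+1}y_ie_i$ solves (6) provided that
$$y_i=ay_{i-1}+by_{\pi(i)}\quad(0\le i\le m),\qquad y_{m+1}=ay_m. \tag{7}$$
For a block $\{i_0+1,\dots,i_0+k\}$, put
$$\xi_i=\cosh(\omega+k\sigma/2-i\sigma),\qquad0\le i\le k.$$
Identity (5), with $t=i\sigma-\omega-k\sigma/2$, says that $\xi_i=a\xi_{i-1}+b\xi_{k+1-i}$ for $1\le i\le k$. We therefore solve (7) block by block by setting $y_{i_0+i}=y_{i_0}\xi_i/\xi_0$. In particular,
$$y_{i_0+k}=e^{-\psi(k\sigma)}y_{i_0}.$$

There are at most $M+1$ blocks. Adding empty ones if necessary, let their lengths be $k_0,\dots,k_M$, with sum $m+1\le N+1$. Since $\hat y\perp e_{m+1}$,
$$\|\hat y-y\|\ge y_{m+1}=\exp\Big(-\sum_{i=0}^M\Psi(k_i)\Big).$$
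Jensen's inequality and the monotonicity of $\Psi$ prove (a).

(b) Answer the calls to $V$ as the calls to $U$ were answered above. After $m\le M$ such calls, choose $e_{m+1}$ as before and let $V=\sum_{i=0}^m\langle\,\cdot\,,e_i\rangle e_{i+1}$. The solution of (6) has coordinates $y_i=(1-a)^{-1}(b/(1-a))^i$ for $0\le i\le m+1$, and again $\|\hat y-y\|\ge y_{m+1}$. □

We first prove convergence in the general fixed point setting, where $H$ may have any dimension.

**Theorem 2.5.** *Assume (S), and let $k\ge1$. For any starting point $x_0\in C$, Algorithm 1.4 is well defined, all points $x_n$ and $z_j$ lie in $C$, and*
$$\|x_n-x^*\|\le\frac{\rho_k^{\,n}}{\sqrt{1-a-b}}\,\|x_0-x^*\|\qquad(n\ge0). \tag{8}$$

**Proof.** Write $\rho=\rho_k$. Then $X_0=\rho/a$ and $X_k=1/(a\rho)$. Since $s_k\le\tau$, Lemma 2.2(b) gives $\rho\ge b/(1-a)$, that is,
$$a\rho+b\le\rho. \tag{9}$$

In the notation of Lemma 2.2(c), $X_j=X(t_j)$ with $t_j=(j/k-1/2)s_k$. Since $0<t_{j+1}-t_j\le\sigma$, that lemma gives
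$$0<a^2\lambda_j\le\kappa(X_j,Y)\qquad(0\le j<k).$$
For the last step of the cycle, (9) gives
$$\kappa(X_k,Y)-b^2\lambda_k=\frac1{a\rho+b}-\frac{a\rho+b}{\rho^2}\ge0.$$
Hence Lemma 2.3 applies to all $k+1$ steps. It shows that the points remain in $C$ and that
$$\Phi(x_{n+1},u_k-\lambda_kQz_k;X_k,Y+\lambda_k)\le\Phi(x_n,v_n;X_0,Y).$$

Now $\rho^2(X_k,Y+\lambda_k)=(X_0,Y)$, and $\Phi$ is homogeneous of degree one in $(u,X,Y)$. Thus $\Phi_n=\Phi(x_n,v_n;X_0,Y)$ satisfies $\Phi_{n+1}\le\rho^2\Phi_n$.

It remains to estimate the constants. By (9),
$$\kappa(X_0,Y)=\frac{\rho-(a\rho+b)(a+b\rho)}{a+b\rho}\ge\frac{\rho(1-a-b)}{a+b\rho}.$$
Also $\|v_0-X_0p+Yq\|\le(1+\rho)\|x_0-x^*\|$ and $X_0+Y=(a+b\rho)/(ab)$. Consequently,
$$\Phi_0\le\Big(\kappa(X_0,Y)+\frac{ab(1+\rho)^2}{a+b\rho}\Big)\|x_0-x^*\|^2=\frac{\rho\,(1-(a-b)^2)}{a+b\rho}\,\|x_0-x^*\|^2.$$
Combining these estimates with $\kappa(X_0,Y)\|x_n-x^*\|^2\le\Phi_n\le\rho^{2n}\Phi_0$ gives (8). □

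We can now give the semilocal convergence result for (1), together with its optimality.

**Theorem 2.6.** *Let $J,P,Q,a,b$ be given by (2) and either choice in (3), and let $k\ge1$ be an integer.*

*(a) For every admissible triple, the iterates of Algorithm 1.4 lie in $B_r[x_0]$ and satisfy*
$$\|x_n-x^*\|\le\frac{r\,\rho_k^{\,n}}{\sqrt{1-\gamma}}.$$

*(b) If $\dim H=\infty$, then*
$$\lim_{n\to\infty}E(kn,n)^{1/n}=\rho_k.$$

*(c) If $\dim H=\infty$, then*
$$\lim_{n\to\infty}E(\infty,n)^{1/n}=\frac b{1-a}.$$
*The limits in (b) and (c) coincide if and only if $k\ge\tau/\sigma$. This holds whenever $k\ge a/b$.*

**Proof.** (a) Apply Lemma 2.1 and Theorem 2.5 with $C=B_r[x_0]$.

(b), (c) The initialization and $n-1$ cycles form a $(kn,n)$-method. By (a), the upper limit in (b) is at most $\rho_k$. Taking $k\ge\tau/\sigma$ gives the corresponding upper bound in (c).

For the lower bounds, we embed equation (6) into an admissible problem. After a translation, let $x_0=0$. Write $H=\mathbb R\oplus H_1$ and $x=(t,y)$. Fix a unit vector $f\in H_1$ and numbers $t_0\in(0,r)$ and $\varepsilon\in(0,d)$. For linear operators $U_F,U_T$ on $H_1$ of norm at most $1$, define
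$$\mathcal B\big((t,y),(t',y')\big)=\big(tt'-\langle y,y'\rangle,\ U_F(ty'+t'y)\big),$$
$$Fx=\eta x-\frac K2\,\mathcal B(x,x)-\mu\big(\sqrt{d^2-\varepsilon^2},\,\varepsilon f\big),\qquad Tx=-L\,(t,U_Ty),\qquad Gx=K_0x+\mathcal N(x),$$
where $\mathcal N$ is the normal cone of the half-space $\{t\le t_0\}$.

The bilinear map $\mathcal B$ is symmetric, and
$$\|\mathcal B(x,x')\|^2\le t^2t'^2+\langle y,y'\rangle^2+t^2\|y'\|^2+t'^2\|y\|^2\le\|x\|^2\|x'\|^2.$$
Thus $F'_x=\eta I-K\mathcal B(x,\cdot)$ is $K$-Lipschitz in $x$, and $F'_0=\eta I$. Moreover, $0\in G0$ and $\|F0+T0\|=\beta$. The triple is therefore admissible.

Put $\ell_0=Kt_0/\mu<\ell$, and let $y^*$ solve
$$y^*=\varepsilon f+\ell_0U_Fy^*+cU_Ty^*. \tag{10}$$
Then $\|y^*\|\le\varepsilon/(1-\gamma)$. Since $t_0<r$, we have $d+ct_0+Kt_0^2/(2\mu)>t_0$. Hence we can fix $\varepsilon$ so small that, for all $U_F$ and $U_T$,
$$t_0^2+\|y^*\|^2\le r^2,\qquad \sqrt{d^2-\varepsilon^2}+ct_0+\frac K{2\mu}\big(t_0^2-\|y^*\|^2\big)\ge t_0.$$
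At $x=(t_0,y^*)$, the vector $-(Fx+Tx+K_0x)$ has second component zero by (10). Its first component is nonnegative by the last inequality, so it belongs to $\mathcal N(x)$. It follows that $x^*=(t_0,y^*)$.

Neither $G$ nor $F'_0$ depends on $U_F$ or $U_T$. A value of $F$ requires one product with $U_F$, and a value of $T$ requires one product with $U_T$. Every $(N,M)$-method therefore yields a procedure as in Lemma 2.4 for equation (10) divided by $\varepsilon$. Here $U$ is the operator belonging to $P$, and $V$ the one belonging to $Q$. The constants are $(a_0,b_0)$, obtained from $(a,b)$ by replacing $\ell$ with $\ell_0$.

Let $\Psi_0$ correspond to $(a_0,b_0)$. Lemma 2.4 gives
$$E(N,M)\ge\varepsilon\exp\Big(-(M+1)\Psi_0\Big(\frac{N+1}{M+1}\Big)\Big),\qquad E(N,M)\ge E(\infty,M)\ge\varepsilon\Big(\frac{b_0}{1-a_0}\Big)^{M+1}.$$
For the bound on $E(\infty,M)$, note that all instances with $U=I$ have the same $P$.

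Take $M=n$ and $N=\lfloor\theta n\rfloor$ with $\theta>0$. Let $n\to\infty$, and then let $t_0\to r$. Since $\sigma$ and $\tau$ depend continuously on $(a,b)$, we obtain the lower bound in (c), as well as
$$\liminf_{n\to\infty}E(\lfloor\theta n\rfloor,n)^{1/n}\ge\max\{e^{-\Psi(\theta)},\,e^{-\psi(\tau)}\}. \tag{11}$$
For $\theta=k$, the right side equals $\rho_k$. This proves both limits.

Since $\psi$ is strictly increasing, the limits coincide exactly when $k\sigma\ge\tau$. Finally, $a\sinh\sigma=b\sinh\tau$. If $a\le b$, then $\tau\le\sigma$. If $a>b$, then $\tau>\sigma$, and $\tau/\sigma\le\sinh\tau/\sinh\sigma=a/b$ because $(\sinh t)/t$ increases. □

The case $k=1$ is the one to compare with Theorem 1.2.

**Corollary 2.7.** *With one value of $F$ and one value of $T$ per cycle, Algorithm 1.4 converges for every admissible triple with factor*
$$\rho_1=\max\Big\{\frac{\ell}{1-c},\,\frac{c}{1-\ell}\Big\}<\gamma.$$
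*If $\dim H=\infty$, no method in the sense of Definition 1.3 has a smaller worst-case factor with these numbers of values. If in addition $c\le\ell$, then*
$$\rho_1=1-\sqrt{1-\frac{2h}{(1-c)^2}},$$
*and complete knowledge of $T$ does not improve this factor per value of $F$.*

**Proof.** The formula for $\rho_1$ follows from Lemma 2.2(b). Both entries of the maximum are less than $\ell+c$, and the first is the larger exactly when $\ell\ge c$. Now apply Theorem 2.6, using part (c) with $P=\widehat T$. □

**Corollary 2.8.** *Let $\dim H=\infty$ and $\theta=k+t$, where $k\ge0$ is an integer and $0<t<1$. Unless $k\sigma<\tau<(k+1)\sigma$,*
$$\lim_{n\to\infty}E(\lfloor\theta n\rfloor,n)^{1/n}=\rho_k^{1-t}\rho_{k+1}^{\,t}.$$

**Proof.** Under the stated condition, the right side of (11) equals $\rho_k^{1-t}\rho_{k+1}^t$. For the upper bound, run $(1-t)n-O(1)$ cycles with parameter $k$, omitting this stage if $k=0$. Then restart from the last iterate, with the same $J,P,Q$, and run $tn-O(1)$ cycles with parameter $k+1$. Apply (8) to each stage. □

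We do not determine the optimal factor for the noninteger ratios excluded in Corollary 2.8.

**Remark 2.9.** For $k=1$, name the operators so that $a\ge b$. Put $\rho=a/(1-b)$ and $\alpha=b/(a^2+b-b^2)\in(0,1]$. After multiplying $v_n$ by $b$, Algorithm 1.4 starts from $v_0=\frac b{1-b}Px_0-Qx_0$ and reads
$$\begin{cases}z_n=J\big(\frac1{1-b}Px_n-v_n\big),\\[3pt] x_{n+1}=(1-\alpha)z_n+\alpha J\big(Qz_n+(1-\rho^2)Px_n+\frac{a\rho}b(Qz_n+v_n)\big),\\[3pt] v_{n+1}=\rho^2v_n+(1-\rho^2)\big(\frac b{1-b}Px_n-Qz_n\big).\end{cases}$$
Like the S-iteration of [12], it has one full step and one relaxed step, and it solves two linearized inclusions. It uses half as many values of $F$ and $T$. Our optimality statements count these values only, and Picard iteration for $A$ solves just one inclusion per pair of values.

**Remark 2.10.** The lower bounds remain valid if a call to $F$ may instead return a product $F'_zw$, since in the proof such a product also requires only one application of $U_F$. They therefore cover deterministic matrix-free Newton–Krylov methods, as well as Broyden and Anderson updates.

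In the setting (S) with $\dim H=\infty$, estimate (8) is optimal up to a factor independent of $n$. To see this, take $C=H$, $J=I$, $Py=f+aUy$, $Q=bV$ and $x_0=0$. Then $\|x^*\|\le1/(1-a-b)$, and Lemma 2.4 shows that every deterministic procedure with $kn$ and $n$ calls has an error of at least $(1-a-b)\rho_k^{\,n+1}\|x_0-x^*\|$ on some instance.

We end with a numerical comparison of the guaranteed factors.

**Example 2.11.** Let $\mu=K=1$.

(1) For $L=0.3$ and $\beta=0.2$, we have $c=0.3$, $\ell=0.4$ and $\gamma=0.7$. The S-iteration with $\alpha=1/2$ has factor $0.595$ and uses two values of each operator. The method of Remark 2.9 has factor $4/7\approx0.571$ and uses one value of each.

(2) For $L=0.1$ and $\beta=0.4$, we have $c=0.1$ and $\ell=0.8$. Take $P=\widehat F$, so that $a=0.8$, $b=0.1$ and $\tau/\sigma\approx6.34$. The two-stage iteration $z_{j+1}=J(Pz_j+Qz_0)$ satisfies
$$\|z_{j+1}-x^*\|\le a\|z_j-x^*\|+b\|z_0-x^*\|,$$
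which gives the factor $0.5+0.5\,(0.8)^k$ after $k$ inner steps.

| $k$ | Two-stage iteration | Algorithm 1.4 |
|---|---|---|
| 1 | 0.9000 | 0.8889 |
| 2 | 0.8200 | 0.7912 |
| 3 | 0.7560 | 0.7062 |
| 4 | 0.7048 | 0.6328 |
| 5 | 0.6638 | 0.5698 |
| 6 | 0.6311 | 0.5163 |
| 7 | 0.6049 | 0.5000 |
| 8 | 0.5839 | 0.5000 |

In infinite dimension, seven values of $F$ per value of $T$ give the same optimal factor as complete knowledge of $F$, and six do not.
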